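# High-dimensional robust regression with SLOPE: zero premium and optimal protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rejecting outliers is usually paid for by a loss of accuracy when there are none. We study this cost for linear regression with individual intercepts and a Gaussian design. The procedure is the scale-free version of the SLOPE estimator of Virouleau, Guilloux, Gaïffas and Bogdan, with Benjamini–Hochberg weights at any level. First, we show that unless it interpolates, it is as accurate as least squares applied to the *uncorrupted* data, with leading constant one and an extra term of order $\epsilon\log(1/\epsilon)$. This holds for arbitrary noise, any convex penalty on the coefficients, and any adversarial corruption of a fraction $\epsilon$ of the responses. In sparse regression it gives the exact minimax constant. Second, we determine all the smooth sorted-$\ell_1$ weights that never lose to least squares. They are described by a differential inequality whose equality cases are exactly the Benjamini–Hochberg weights. Third, we prove that every symmetric norm loss that never loses to least squares has maximal bias at least $(3\sqrt3/2-o(1))\,\epsilon\log(1/\epsilon)$, and that SLOPE attains this bound.

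## 1. Introduction

A rule that rejects outliers also rejects some sound observations. Anscombe [1] compared such a rule to an insurance policy. Its *protection* is the damage it prevents when the data are corrupted. Its *premium* is the accuracy it gives up, relative to least squares, when they are not. Robust procedures are customarily tuned by balancing the two, for instance by accepting a premium of 5% at Gaussian noise.

Such a calibration says little about other noise laws or about high dimension. When the number of covariates is proportional to the sample size, the classical efficiency formulas fail, and least absolute deviations can lose to least squares even under Laplace noise [3, 11, 12]. One would like a convex procedure that is robust and that is never less accurate than least squares, whatever the noise, the dimension and the regularization.

One way to combine estimation with outlier detection is to give each observation its own intercept and to penalize these intercepts [21]. Virouleau, Guilloux, Gaïffas and Bogdan [25] used the sorted-$\ell_1$ norm of SLOPE [6] for this purpose. They chose Benjamini–Hochberg (BH) weights in order to control the false discovery rate. We show that the same weights also solve an estimation problem. They lie exactly on the boundary of the weights with zero premium, and to first order they give the best protection that a symmetric norm loss can offer at that premium.

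## 2. Contributions of the paper

We consider the mean-shift model

$$y_i=x_i^\top\beta^\star+\mu_i^\star+\xi_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\beta^\star\in\mathbb R^p$, $\xi$ is the noise, and $\mu^\star$ has at most $s$ non-zero entries. We write $\epsilon=s/n$, and $X$ for the matrix with rows $x_i^\top$.

### 2.1. Related works

The estimation bounds of [25] were improved by Dalalyan and Thompson [9] using an $\ell_1$ penalty on $\mu$, and then by Thompson [23] using a sorted penalty. Minsker, Ndaoud and Wang [18] studied the square-root version considered here. It does not require the noise level, an issue raised in [25, Remark 5.1]. All these bounds hold up to constant factors, so they do not determine the premium. The best of them contain a term $\epsilon\log(1/\epsilon)$, whereas the minimax rate in Huber's contamination model contains $\epsilon$ [13]. See [10] for recent minimax results when only the responses are contaminated.

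Exact risk formulas in high dimension are available for separable losses [11, 12, 24] and for constrained least squares [7, 16]. Our benchmark $\tau$ and our use of Gordon's inequality come from this line of work.

In fixed dimension, Gervini and Yohai [14] obtain full efficiency at Gaussian noise together with a high breakdown point, by a non-convex reweighting. The classical comparison valid for all noise laws is the theorem of Chernoff and Savage [8] on normal-score rank procedures. The estimator studied here is not a rank procedure: it coincides with least squares whenever it flags no outlier. We know of no earlier guarantee of zero premium for it, even in fixed dimension.

### 2.2. Main contributions

For weights $\lambda_1\ge\dots\ge\lambda_n\ge0$, let $J_\lambda(\mu)=\sum_i\lambda_i|\mu|_{(i)}$, where $|\mu|_{(1)}\ge\dots\ge|\mu|_{(n)}$. Let $P:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be a closed convex function, and let $\|\cdot\|$ be the Euclidean norm. We study

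$$(\hat\beta,\hat\mu)\in\operatorname*{argmin}_{\beta,\mu}\Big\{\sqrt n\,\|y-X\beta-\mu\|+J_\lambda(\mu)+\sqrt n\,P(\beta)\Big\}. \tag{2.2}$$

Put $\hat\sigma=\|y-X\hat\beta-\hat\mu\|/\sqrt n$. When $\hat\sigma>0$, this is the procedure of [25] with the noise level replaced by $\hat\sigma$, as in the square-root Lasso [4]. We compare it with least squares that uses the same penalty and has access to the uncorrupted responses $y^\circ=X\beta^\star+\xi$:

$$\hat\beta^{\rm LS}\in\operatorname*{argmin}_\beta\big\{\|y^\circ-X\beta\|+P(\beta)\big\}. \tag{2.3}$$

Section 3 shows that (2.2) with BH weights matches (2.3) with leading constant one. Section 4 characterizes the weights with zero premium and finds the smallest bias compatible with zero premium.

The mechanism is the following. Let $Z$ be standard normal. In the large-sample limit, the dual ball of $J_\lambda$ at level $q$ is the set of random variables $\psi$ such that $\mathbb Ef(\psi)\le q^{-1}\mathbb Ef(Z)$ for all even convex $f\ge0$. This set is stable under the rotation $\psi\mapsto\cos\vartheta\,\psi+\sin\vartheta\,Z$. Consequently the loss grows at least as fast as the Euclidean norm when Gaussian noise is added to the residuals. With a Gaussian design, an estimation error acts as such added noise. The rotation is in the spirit of Rioul's proof of the entropy power inequality [20].

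Appendices A and B contain preliminary results. The theorems are proved in Appendices C and D.

## 3. Upper bounds for the estimation of $\beta^\star$

We write $|v|_0$ for the number of non-zero entries of $v$, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Assumption 3.1.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. The vectors $\beta^\star$ and $\xi\ne0$ are fixed, and $P(\beta^\star)<\infty$. We set $\sigma=\|\xi\|/\sqrt n$.

Any random noise independent of $X$ is covered by conditioning. No moment, density, symmetry or independence between the $\xi_i$ is required. The vector $\mu^\star$ may be chosen after seeing $X$ and $\xi$.

Table 1 compares the resulting bound for $k$-sparse coefficients with earlier ones. Note that [18, 23] allow sub-Gaussian designs, while our sharp constants use the Gaussian design.

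**Table 1.** Bounds on $\|\hat\beta-\beta^\star\|/\sigma$ for $\Sigma=I_p$, without the confidence terms.

| Bound | Noise | $\sigma$ | Reference |
|---|---|---|---|
| $C\sqrt{k\log(ep/k)/n}+C\sqrt{\epsilon\log(1/\epsilon)}$ | Gaussian | known | [25] |
| $C\sqrt{k\log(p)/n}+C\epsilon\log n$ | Gaussian | known | [9] |
| $C\sqrt{k\log(ep/k)/n}+C\epsilon\log(1/\epsilon)$ | sub-Gaussian | known | [23] |
| the same, with slower rates for heavy tails | sub-Gaussian | unknown | [18] |
| $(1+\delta)\sqrt{2k\log(p/k)/n}+C_\delta\,\epsilon\log(1/\epsilon)$ | arbitrary | unknown | Theorem 3.5 |

A *profile* is a non-increasing $C^1$ function $\ell:(0,1]\to[0,\infty)$ with $\ell(u)=O(\sqrt{\log(e/u)})$ and $\int_0^1\ell^2>1$. We set $\Lambda(u)=\int_0^u\ell$ and consider weights such that

$$\ell(i/n)\le\lambda_i\le\bar\lambda_i:=n\int_{(i-1)/n}^{i/n}\ell,\qquad \Delta:=\sum_{i=1}^n(\bar\lambda_i-\lambda_i).$$

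Thus $\Delta=0$ for the averaged weights $\bar\lambda$, and $\Delta\le\bar\lambda_1=O(\sqrt{\log (en)})$ in all cases. The BH profile at level $q\in(0,1)$ is

$$\ell_q(u)=\Phi^{-1}(1-qu/2).$$

The choice $\lambda_i=\ell_q(i/n)$ gives the weights used in the experiments of [25].

**Condition 3.2.** For every $u\in(0,1]$ such that $\Lambda(u)^2<u$, we have $-\Lambda(u)\Lambda''(u)\ge1$.

For $\ell_q$ we have $\Lambda=2\varphi(\ell_q)/q$ and $\ell_q'=-q/(2\varphi(\ell_q))$, so $-\Lambda\Lambda''=1$ everywhere. This is the differential equation of the Gaussian isoperimetric function [2]. The profiles $A\sqrt{\log(2/u)}$ used for the bounds of [25] also satisfy the condition when $A\ge\sqrt2$, since $\Lambda(u)\ge u\ell(u)$.

To describe the error of least squares, let $h\sim\mathcal N(0,I_p)$ and set

$$\omega(r)=\mathbb E\sup_{\|v\|_\Sigma\le r}\big\{\langle h,\Sigma^{1/2}v\rangle-P(\beta^\star+v)+P(\beta^\star)\big\},$$

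$$\tau=\operatorname*{argmin}_{r\ge0}\Big\{\sqrt{n(\sigma^2+r^2)}-\omega(r)\Big\}.$$

The function being minimized is strictly convex, and we put $\tau=\infty$ if it has no minimizer. For $P=0$, $\tau^2$ is close to the familiar value $\sigma^2p/(n-p)$.

Fix $\kappa\in(0,1)$. A solution of (2.2) is *regular* if $\hat\sigma>0$, or if $P$ is the indicator of a convex set and $|y-X\hat\beta|_0\ge\kappa n$. This can be checked on the data.

**Theorem 3.3.** *Let $\ell$ satisfy Condition 3.2, and fix $\delta\in(0,1)$ and $B\ge1$. There are $c,C>0$, depending only on $\ell,\kappa,\delta,B$, with the following property. Suppose that Assumption 3.1 holds, $\tau\le B\sigma$, $s\le cn$ and $1\le\nu\le cn$. Then, with probability at least $1-e^{-\nu}$:*

*(a) simultaneously for all $\mu^\star$ with $|\mu^\star|_0\le s$, every regular solution of (2.2) satisfies*

$$\|\hat\beta-\beta^\star\|_\Sigma\le(1+\delta)\,\tau+C\sigma\Big(\epsilon\log\frac e\epsilon+\sqrt{\frac{\nu+\Delta}n}\Big);$$

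*(b) every solution of (2.3) with a non-zero residual satisfies*

$$\Big|\,\|\hat\beta^{\rm LS}-\beta^\star\|_\Sigma-\tau\Big|\le\delta\tau+C\sigma\sqrt{\nu/n}.$$

The estimator does not depend on $\delta$, $\nu$, $s$ or $\sigma$. With averaged weights, the remainder is negligible as soon as $n\tau^2/\sigma^2\to\infty$ and $\epsilon\log(1/\epsilon)=o(\tau/\sigma)$. The theorem therefore covers the whole range from a slowly growing effective dimension to one proportional to $n$. When $p<n$ and $P$ is a constraint, the side conditions hold automatically.

**Corollary 3.4.** *Suppose that Assumption 3.1 and Condition 3.2 hold, that $P$ is the indicator of a closed convex set, possibly $\mathbb R^p$, and that $p\le(1-2\kappa)n$. There are $c,C>0$, depending only on $\ell,\kappa,\delta$, such that for $s\le cn$ and $1\le\nu\le cn$, with probability at least $1-e^{-\nu}$, for all $s$-sparse $\mu^\star$ and all solutions,*

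$$\|\hat\beta-\beta^\star\|_\Sigma\le(1+\delta)\|\hat\beta^{\rm LS}-\beta^\star\|_\Sigma+C\sigma\Big(\epsilon\log\frac e\epsilon+\sqrt{\frac{\nu+\Delta}n}\Big).$$

The next result concerns the procedure of [25] with two sorted penalties, and allows $p\gg n$. Regularity is proved here rather than assumed.

**Theorem 3.5.** *Suppose that Assumption 3.1 holds with $\Sigma=I_p$ and $|\beta^\star|_0\le k$. Let $\lambda$ be the averaged BH weights at a level $q\le1/2$, and let $P=J_{\tilde\lambda}$ with $\tilde\lambda_j=\sqrt{2\log(p/j)}+6$. For each $\delta>0$ there are $c,C>0$, depending only on $q$ and $\delta$, with the following property. If $k/p\to0$, $k\log(p/k)/n\to0$ and $s\le cn$, then with probability tending to one uniformly in $\beta^\star$ and $\xi$, for all $s$-sparse $\mu^\star$ and all solutions,*

$$\|\hat\beta-\beta^\star\|\le(1+\delta)\,\sigma\sqrt{\frac{2k\log(p/k)}n}+C\sigma\,\epsilon\log\frac e\epsilon .$$

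Su and Candès [22] showed that, when $k/p\to0$ and $k\log(p)/n\to0$, no estimator improves on $\sigma\sqrt{2k\log(p/k)/n}$ in the minimax sense. Their lower bound assumes Gaussian noise, known $\sigma$ and no outliers. Theorem 3.5 attains it without any of these assumptions, provided $\epsilon\log(1/\epsilon)=o(\sqrt{k\log(p/k)/n})$.

## 4. Optimality of the Benjamini–Hochberg weights

We now compare (2.2) with other losses. Random variables are defined on an atomless probability space. A *symmetric loss* is a continuous norm $N$ on $L^2$ such that $N(Y)$ depends only on the law of $|Y|$. We normalize it by $\sup\{N(Y):\|Y\|_{L^2}=1\}=1$. It acts on a vector through the empirical law of its entries, and the associated estimator minimizes $N(y-X\beta)$.

This class contains least squares, least absolute deviations, signed-rank dispersions and Huber's loss with a concomitant scale [17]. It also contains our procedure. Let $Y^*$ be the decreasing rearrangement of $|Y|$ on $(0,1)$, and define

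$$T_u(Y)=\int_0^uY^*,\qquad \mathcal D_\ell=\big\{\psi:\ \|\psi\|_{L^2}\le1,\ T_u(\psi)\le\Lambda(u)\text{ for all }u\big\},$$

$$N_\ell(Y)=\max_{\psi\in\mathcal D_\ell}\mathbb E\,\psi Y .$$

Minimizing $N_\ell(y-X\beta)$ amounts to solving (2.2) with $\lambda=\bar\lambda$ and $P=0$; see Appendix A.

**Definition 4.1.** A symmetric loss has *zero premium* if the following holds for all $\gamma\in(0,1)$, all $\delta>0$ and all centered laws with variance $\sigma^2\in(0,\infty)$. When the design is Gaussian, $p/n\to\gamma$, $\mu^\star=0$ and the noise is i.i.d. from this law, with probability tending to one every minimizer satisfies

$$\|\hat\beta-\beta^\star\|_\Sigma^2\le(1+\delta)\,\frac{\sigma^2\gamma}{1-\gamma}.$$

Here $\sigma^2\gamma/(1-\gamma)$ is the limiting squared error of least squares.

**Theorem 4.2.** *For any profile $\ell$, the loss $N_\ell$ has zero premium if and only if Condition 3.2 holds. The profiles with $-\Lambda\Lambda''\equiv1$ are exactly the BH profiles $\ell_q$, $q\in(0,1)$.*

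The condition fails for constant profiles, which give Huber's loss, however large the threshold. It also fails for $t\ell_q$ with $t<1$. In contrast, raising the level $q$ lowers every threshold and keeps the premium at zero.

We measure protection by the maximal bias. Let the covariate $Z$ and the noise $W$ be independent standard normal variables. Let $\operatorname{Bias}_N(\epsilon)$ be the supremum of $|t|$ over all minimizers $t$ of

$$t\mapsto N(W+\mu+tZ)$$

and over all $\mu\in L^2$ with $\mathbb P(\mu\ne0)\le\epsilon$. As in Section 3, $\mu$ may depend on the covariate and on the noise.

**Theorem 4.3.** *Let $\epsilon\to0$. Uniformly over all symmetric losses $N$ with zero premium,*

$$\operatorname{Bias}_N(\epsilon)\ge\Big(\frac{3\sqrt3}2-o(1)\Big)\,\epsilon\log\frac1\epsilon .$$

*For every fixed $q\in(0,1)$, the loss $N=N_{\ell_q}$ satisfies*

$$\operatorname{Bias}_N(\epsilon)=\Big(\frac{3\sqrt3}2+o(1)\Big)\,\epsilon\log\frac1\epsilon .$$

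The logarithm in the contamination term is therefore present in the bias of the estimator itself, and no symmetric loss can avoid it without losing to least squares for some noise.

## 5. Conclusion

With BH weights, the scale-free SLOPE procedure for the mean-shift model has zero premium at every level $q$. These weights are the equality cases of the condition that characterizes zero premium, and their maximal bias is optimal to first order among all symmetric losses with this property. The proofs rely on a centered Gaussian design independent of the noise, and we have not considered the false discovery rate. Extending the constant-one bound to other designs remains open.

## Appendix A. Technical inequalities

In the proofs, $Z$ is standard normal, $g,g'\sim\mathcal N(0,I_n)$ and $h\sim\mathcal N(0,I_p)$, all independent. The vector $z_A$ is $z$ with its entries outside $A$ set to zero, and $\operatorname{Top}_k(z)=\sum_{i\le k}|z|_{(i)}$. Constants $c,C$ may change from line to line.

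The dual ball of $J_\lambda$ is $\mathcal C_\lambda=\{\psi:\operatorname{Top}_k(\psi)\le\sum_{i\le k}\lambda_i\text{ for all }k\}$ [6]. By convex duality, for $\rho>0$,

$$L_\rho(z):=\min_m\{\rho\|z-m\|+J_\lambda(m)\}=\max\{\langle\psi,z\rangle:\psi\in\mathcal C_\lambda,\ \|\psi\|\le\rho\}. \tag{A.1}$$

The growth assumption on $\ell$ gives

$$|\psi|_{(j)}\le\frac nj\Lambda(j/n)\le C\sqrt{\log(en/j)}\qquad\text{for }\psi\in\mathcal C_\lambda. \tag{A.2}$$

For any vectors $\psi$ and $m$, with $A_t=\{i:|m_i|>t\}$,

$$\langle\psi,m\rangle-J_\lambda(m)=\int_0^\infty\Big(\sum_{i\in A_t}\psi_i\operatorname{sign}(m_i)-\sum_{i\le|A_t|}\lambda_i\Big)dt. \tag{A.3}$$

If $\psi\in\partial J_\lambda(m)$, the left side vanishes and the integrand is non-positive. Hence, with $k=|m|_0$,

$$\langle\psi,\operatorname{sign}(m)\rangle=\sum_{i\le k}\lambda_i,\qquad\text{and so}\qquad\|\psi\|\ge\frac{\sqrt k}n\sum_{i\le n}\lambda_i. \tag{A.4}$$

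For a symmetric loss $N$, let $\mathcal D=\{\psi:\mathbb E\psi Y\le N(Y)\text{ for all }Y\}$. This is a weakly compact convex subset of the unit ball of $L^2$, and $N(Y)=\max_{\psi\in\mathcal D}\mathbb E\psi Y$. In particular, when $\|Y\|_{L^2}=1$, we have $N(Y)=1$ if and only if $Y\in\mathcal D$.

We use the Hardy–Littlewood–Pólya property of rearrangement-invariant norms [5, Chapter 2]: if $\psi\in\mathcal D$ and $T_u(\psi')\le T_u(\psi)$ for all $u$, then $\psi'\in\mathcal D$. So $\mathcal D$ is stable under conditional expectations, and for a vector $z$ the maximum defining $N(z)$ may be restricted to vectors. Since $\Lambda$ is concave, this gives $nN_\ell(z)=L_{\sqrt n}(z)$ when $\lambda=\bar\lambda$. We also use the identity

$$T_u(Y)=\min_{z\ge0}\{uz+\mathbb E(|Y|-z)_+\}. \tag{A.5}$$

**Lemma A.1.** *Under Condition 3.2, $\cos\vartheta\,\psi+\sin\vartheta\,Z\in\mathcal D_\ell$ for all $\psi\in\mathcal D_\ell$ independent of $Z$ and all $\vartheta\in[0,\pi/2)$. Conversely, if this holds for all such $\psi$ with $\|\psi\|_{L^2}=1$, then Condition 3.2 holds.*

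*Proof.* Let $\psi_t=e^{-t}\psi+\sqrt{1-e^{-2t}}\,Z$ and $T(u,t)=T_u(\psi_t)$. Then $\|\psi_t\|_{L^2}\le1$, so $T(u,t)\le\sqrt u$. The function $T$ is continuous on $[0,1]\times[0,\infty)$.

For $t>0$, $|\psi_t|$ has a smooth positive density $f_t$ on $[0,\infty)$. With $z=\psi_t^*(u)$, we have $\partial_uT=z$ and $\partial_u^2T=-1/f_t(z)$. The Ornstein–Uhlenbeck forward equation gives, for fixed $z$,

$$\partial_t\,\mathbb E(|\psi_t|-z)_+=f_t(z)-\mathbb E\big[|\psi_t|;\,|\psi_t|>z\big].$$

The minimum in (A.5) is attained at the stationary point $z=\psi_t^*(u)$. Therefore

$$\partial_tT=-\frac1{\partial_u^2T}-T\qquad(0<u\le1,\ t>0). \tag{A.6}$$

Assume Condition 3.2, and suppose that $T-\Lambda$ has a positive maximum over $[0,1]\times[0,t_1]$, attained at $(u,t)$. Then $u>0$, $t>0$ and $\partial_tT\ge0$ there. Moreover $\partial_u^2T\le\Lambda''$. This is clear if $u<1$. If $u=1$, then $\partial_u(T-\Lambda)=-\ell(1)$ must be non-negative, hence zero, and the same inequality follows.

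Since $\Lambda(u)<T(u,t)\le\sqrt u$, the condition gives $\partial_u^2T\le-1/\Lambda$. Then (A.6) yields $\partial_tT\le\Lambda-T<0$, a contradiction.

Now suppose that the condition fails at $u_0$. By continuity we may take $u_0<1$. For small $\eta>0$, define $\psi^0$ on $(0,1)$ as follows. On $(0,u_0-\eta]$ it equals the average of $\ell$ over that interval. On $I_0=(u_0-\eta,u_0+\eta)$ it equals $\ell$. Elsewhere it is zero.

As $\eta\to0$, $\|\psi^0\|_{L^2}^2\to\Lambda(u_0)^2/u_0<1$, while $\|\ell\|_{L^2}>1$. So for small $\eta$, some convex combination $\psi$ of $\psi^0$ and $\ell$ has norm one. It is non-increasing and belongs to $\mathcal D_\ell$. On $I_0$ it satisfies $\psi=\ell$ and $T(\cdot,0)=\Lambda$.

Let $I=[u_-,u_+]\subset I_0$ be an interval around $u_0$. By (A.6) and the Cauchy–Schwarz inequality,

$$\frac d{dt}\int_IT\,du\ge\frac{|I|^2}{\psi_t^*(u_-)-\psi_t^*(u_+)}-\int_IT\,du\ \xrightarrow[t\to0]{}\ \frac{|I|^2}{\ell(u_-)-\ell(u_+)}-\int_I\Lambda .$$

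For small $I$ the limit is positive, possibly infinite, because $-\ell'(u_0)\Lambda(u_0)<1$. Thus $\int_IT(u,t)\,du>\int_I\Lambda$ for small $t>0$, and $\psi_t\notin\mathcal D_\ell$. ∎

Suppose that Condition 3.2 holds, $\psi\in\mathcal C_\lambda$ and $\|\psi\|\le\sqrt n$. The empirical law of $\psi$ belongs to $\mathcal D_\ell$. Taking expectations in $\operatorname{Top}_k(w)\le kz+\sum_i(|w_i|-z)_+$, and using (A.5) and Lemma A.1, we obtain

$$\mathbb E\operatorname{Top}_k(\cos\vartheta\,\psi+\sin\vartheta\,g')\le n\Lambda(k/n)\le\sum_{i\le k}\lambda_i+\Delta. \tag{A.7}$$

## Appendix B. Results on Gaussian matrices and processes

From now on, a change of variables lets us assume $\Sigma=I_p$, $\beta^\star=0$ and $P(0)=0$.

**Lemma B.1** (Gordon [15]; see also [24]). *For $i$ in any index set, let $a_i\in\mathbb R^p$, let $B_i\subset\mathbb R^n$ be non-empty and bounded, and let $c_i:B_i\to\mathbb R$ be bounded above. Suppose that, on an event of probability at least $1-\pi$,*

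$$\sup_{b\in B_i}\big\{\|a_i\|\langle g,b\rangle+\|b\|\langle h,a_i\rangle+c_i(b)\big\}>0\quad\text{for all }i.$$

*Then, with probability at least $1-2\pi$, $\ \sup_{b\in B_i}\{\langle b,Xa_i\rangle+c_i(b)\}\ge0$ for all $i$.*

For finite sets this is Gordon's comparison theorem. The factor 2 comes from removing his auxiliary scalar Gaussian variable. Infinite sets $B_i$ are handled by monotone approximation. For an infinite index set, the failure event is a union of open sets of matrices, hence a countable union of them. We use the lemma for $X$ and for $X^\top$, changing the signs of $X$, $g$ and $h$ freely.

**Lemma B.2** (Maurey–Pisier [19]). *Let $(f_\theta)$ be a family of uniformly Lipschitz convex functions on $\mathbb R^n$. Suppose that for every $z$ there are subgradients $u_\theta\in\partial f_\theta(z)$ with $\mathbb E\sup_\theta|\langle u_\theta,g'\rangle|\le\Gamma_0$. Then $\mathbb E\sup_\theta|f_\theta(g)-\mathbb Ef_\theta(g)|\le\frac\pi2\Gamma_0$.*

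*Proof.* Let $g_t=g\sin t+g'\cos t$. Wherever $t\mapsto f_\theta(g_t)$ is differentiable, its derivative is $\langle u,\dot g_t\rangle$ for every $u\in\partial f_\theta(g_t)$. The vectors $g_t$ and $\dot g_t$ are independent and standard Gaussian. Integrating over $[0,\pi/2]$ gives $\mathbb E\sup_\theta|f_\theta(g)-f_\theta(g')|\le\frac\pi2\Gamma_0$, and Jensen's inequality concludes. ∎

The next lemma locates the solutions of a whole family of problems at once. Let $\Theta$ be a set of pairs $\theta=(w,U)$, where $w\in\mathbb R^n$ and $U$ is a compact convex subset of the unit ball. Put

$$f_\theta(z)=\max_{u\in U}\langle u,w+z\rangle,\qquad F_\theta(r)=\mathbb Ef_\theta(rg)-\omega(r).$$

We call $\hat v$ *critical* if, for some $\theta\in\Theta$, there is a unit vector $\hat u\in U$ with $f_\theta(-X\hat v)=\langle\hat u,w-X\hat v\rangle$ and $X^\top\hat u\in\partial P(\hat v)$.

**Lemma B.3.** *Suppose that $\mathbb E\sup_\theta|f_\theta(rg)-\mathbb Ef_\theta(rg)|\le r\Gamma$ for all $r\geq 0$. Let $r_1,r_2>0$ be distinct, let $\nu>0$, and put $E=(r_1\vee r_2)(\Gamma+2\sqrt{2\nu})$. Let $\mathcal R=[r_2,\infty)$ if $r_2>r_1$, and $\mathcal R=[0,r_2]$ otherwise. If*

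$$F_\theta(r_2)-F_\theta(r_1)\ge5E\quad\text{for all }\theta\in\Theta,$$

*then with probability at least $1-24e^{-\nu}$, no critical point has its norm in $\mathcal R$.*

*Proof.* Let $\omega_h(r)=\max_{\|v\|\le r}\{\langle h,v\rangle-P(v)\}$. It is concave in $r$, and convex and $r$-Lipschitz in $h$. By Jensen's inequality, $\omega_0(r)\le\omega(r)$ and $f_\theta(0)\le\mathbb Ef_\theta(rg)$. By Gaussian concentration, with probability at least $1-6e^{-\nu}$,

$$\sup_\theta|f_\theta(rg)-\mathbb Ef_\theta(rg)|+|\omega_h(r)-\omega(r)|\le E\qquad\text{for }r\in\{r_1,r_2\}. \tag{B.1}$$

Let $\|v\|=r\in\mathcal R$ with $P(v)<\infty$. For $\|u\|\le1$, the quantity $\|u\|\langle h,v\rangle-P(v)$ is at most $\omega_h(r)\vee\omega_0(r)$. Hence

$$\max_{u\in U}\big\{\langle u,w+rg\rangle-\|u\|\langle h,v\rangle\big\}+P(v)\ge\min\big\{f_\theta(rg)-\omega_h(r),\ f_\theta(rg)-\omega(r)\big\}.$$

Both functions on the right are convex in $r$. Under (B.1) they are larger at $r_2$ than at $r_1$. So on $\mathcal R$ they are at least $F_\theta(r_2)-E\ge F_\theta(r_1)+4E$. By Lemma B.1, with probability at least $1-12e^{-\nu}$,

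$$f_\theta(-Xv)+P(v)\ge F_\theta(r_1)+3E\qquad\text{for all }\theta\text{ and all }v\text{ with }\|v\|\in\mathcal R. \tag{B.2}$$

Next let $u\in U$ be a unit vector, and let $v$ attain $\omega_h(r_1)$. By convexity and (B.1),

$$\langle u,w+\|v\|g\rangle-\langle h,v\rangle+P(v)\le\max\{f_\theta(0),f_\theta(r_1g)\}-\omega_h(r_1)\le F_\theta(r_1)+E.$$

By Lemma B.1 applied to $X^\top$, with probability at least $1-12e^{-\nu}$,

$$\inf_v\{\langle u,w-Xv\rangle+P(v)\}\le F_\theta(r_1)+2E\qquad\text{for all }\theta\text{ and all unit }u\in U. \tag{B.3}$$

For a critical point, the left side of (B.3) at $\hat u$ equals $f_\theta(-X\hat v)+P(\hat v)$. By (B.2), $\|\hat v\|\notin\mathcal R$. ∎

## Appendix C. Proofs of Section 3

Write $a(r)=\sqrt{\sigma^2+r^2}$. The first lemma is the main step. It says that the loss of the corrupted data grows at least as fast as the Euclidean norm of the clean data.

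**Lemma C.1.** *Assume Condition 3.2. Let $\eta\in(0,1/4)$, $\eta'=\sqrt{\eta\log(e/\eta)}$, $0<\rho\le\sqrt n$ and $0\le r_1<r_2$. Let $w=\xi+\mu$ with $|\mu|_0\le\eta n$, and write $a_j=a(r_j)$. Then, with $C$ depending only on $\ell$,*

$$\mathbb EL_\rho(w+r_2g)-\mathbb EL_\rho(w+r_1g)\ge\rho\sqrt n\,(a_2-a_1)-C\eta'\frac{nr_2^2}{\sigma}-\frac C{\sqrt\eta}\big(\sqrt n\,r_2+a_2\Delta\big).$$

*Proof.* Let $S=\operatorname{supp}(\mu)\cup\{i:|\xi_i|>\sigma/\sqrt\eta\}$ and let $G$ be its complement. Then $|S|\le2\eta n$. Put

$$d=\sqrt{r_2^2-r_1^2},\qquad Y_1=w+r_1g,\qquad Y_2=Y_1+dg',\qquad\cos\vartheta=\frac{a_1}{a_2},\qquad\sin\vartheta=\frac d{a_2}.$$

Then $Y_2=w+r_2g''$ with $g''$ standard Gaussian. Let $\psi$ be the maximizer of least norm in (A.1) for $Y_1$. By (A.2), $\|\psi_S\|\le C\eta'\sqrt n$. Set

$$b=\sqrt{(\rho^2-\|\psi_S\|^2)/n}\in[0,1],\qquad\zeta=\cos\vartheta\,\psi_G+b\sin\vartheta\,g'_G .$$

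Let $\bar\zeta$ be the projection of $\zeta$ on the ball of radius $b\sqrt n$. Our test vector for $Y_2$ is $\psi'=\psi_S+\bar\zeta$, which satisfies $\|\psi'\|\le\rho$.

*Step 1: the value of the test vector.* Conditionally on $g$,

$$\mathbb E_{g'}\langle\psi_S+\zeta,Y_2\rangle=L_\rho(Y_1)-(1-\cos\vartheta)\langle\psi_G,Y_1\rangle+b|G|\,d\sin\vartheta .$$

Since $G$ contains no outlier, $\mathbb E\langle\psi_G,Y_1\rangle\le\rho\sqrt n\,a_1$. Also $b|G|\ge\rho\sqrt n-C\eta'n$, and $d\sin\vartheta-(1-\cos\vartheta)a_1=a_2-a_1$.

For the projection, note that $\|\psi_G\|\le b\sqrt n$, so $\mathbb E_{g'}\|\zeta\|\le b\sqrt n$. The Gaussian Poincaré inequality then gives $\mathbb E\|\zeta-\bar\zeta\|^2\le\sin^2\vartheta$. Hence $\mathbb E|\langle\zeta-\bar\zeta,Y_2\rangle|\le\sqrt n\,a_2\sin\vartheta\le\sqrt n\,r_2$. Altogether,

$$\mathbb E\langle\psi',Y_2\rangle\ge\mathbb EL_\rho(Y_1)+\rho\sqrt n\,(a_2-a_1)-C\eta'\frac{nr_2^2}{a_2}-\sqrt n\,r_2. \tag{C.1}$$

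*Step 2: the test vector is nearly feasible.* Let $V=\max_k\big(\operatorname{Top}_k(\psi')-\sum_{i\le k}\lambda_i\big)_+$ and $\chi=\cos\vartheta\,\psi+b\sin\vartheta\,g'_G$. Then

$$\operatorname{Top}_k(\psi')\le\operatorname{Top}_k(\chi)+(1-\cos\vartheta)\|\psi_S\|_1.$$

By Jensen's inequality and (A.7),

$$\mathbb E_{g'}\operatorname{Top}_k(\chi)\le\mathbb E_{g'}\operatorname{Top}_k(\cos\vartheta\,\psi+\sin\vartheta\,g')\le\sum_{i\le k}\lambda_i+\Delta.$$

At any point, the functions $\operatorname{Top}_k$ have subgradients that are signed indicators of nested sets. Lemma B.2 and Doob's maximal inequality therefore give

$$\mathbb E_{g'}\max_k|\operatorname{Top}_k(\chi)-\mathbb E_{g'}\operatorname{Top}_k(\chi)|\le\pi\sqrt n\sin\vartheta.$$

Using $1-\cos\vartheta\le\sin^2\vartheta$ and $\|\psi_S\|_1\le C\sqrt\eta\,\eta'n$, we get

$$\mathbb EV\le\Delta+\pi\sqrt n\,\frac{r_2}{a_2}+C\sqrt\eta\,\eta'\,\frac{nr_2^2}{a_2^2}. \tag{C.2}$$

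*Step 3: the cost of infeasibility.* Choose a minimizer $m$ in (A.1) for $Y_2$ with $|m_i|\le|Y_{2,i}|$ for all $i$. This is possible because clipping increases neither term. Then

$$L_\rho(Y_2)\ge\langle\psi',Y_2\rangle-\big(\langle\psi',m\rangle-J_\lambda(m)\big).$$

We bound the last term with (A.3), splitting the integral at $M=2a_2/\sqrt\eta$. The integrand is at most $V$. It is also at most $\|\psi'_{A_t\cap G}\|_1$, because $\psi'_S=\psi_S\in\mathcal C_\lambda$. Hence

$$\langle\psi',m\rangle-J_\lambda(m)\le MV+\sum_{i\in G}|\psi'_i|\,(|Y_{2,i}|-M)_+ .$$

For $i\in G$ we have $(|Y_{2,i}|-M)_+\le(r_2|g''_i|-M/2)_+\le(r_2g_i'')^2/(2M)$. By the Cauchy–Schwarz inequality, the sum has expectation at most $\sqrt\eta\,nr_2^2/a_2$. Combining this with (C.1), (C.2) and $a_2\ge\sigma$ proves the lemma. ∎

The second lemma controls the fluctuations uniformly over the corruption.

**Lemma C.2.** *With the supremum taken over $|\mu|_0\le s$ and $0<\rho\le\sqrt n$,*

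$$\mathbb E\sup\big|L_\rho(\xi+\mu+rg)-\mathbb EL_\rho(\xi+\mu+rg)\big|\le Cr\big(\sqrt n+s\log(en/s)\big).$$

*Proof.* We apply Lemma B.2. Fix $z$, and relabel the indices so that $\xi+rz$ is non-increasing. This order depends on neither $\mu$ nor $\rho$. Let $\psi$ be the maximizer of least norm in (A.1) for $\xi+\mu+rz$, so that $r\psi$ is a subgradient. Exchanging two coordinates shows that $\psi$ is non-increasing outside $\operatorname{supp}(\mu)$.

Thus, for $t>0$, the set $A=\{i:\psi_i>t\}$ differs in at most $s$ indices from some segment $\{1,\dots,j\}$ with $j\le|A|+s$. By (A.2), $|A|\le k(t):=\lfloor n\min(1,e^{1-ct^2})\rfloor$. Distinguishing the cases $|A|\le s$ and $|A|>s$, we find

$$\Big|\sum_{i\in A}g_i'\Big|\le\max_{j\le(2k(t))\wedge n}\Big|\sum_{i\le j}g_i'\Big|+\operatorname{Top}_{k(t)\wedge s}(g').$$

The right side does not depend on $\mu$ or $\rho$. Its first term has expectation at most $2\sqrt{2k(t)}$ by Doob's inequality. For the second we use $\mathbb E\operatorname{Top}_k(g')\le Ck\sqrt{\log(en/k)}$. Integrating over $t>0$ gives

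$$\mathbb E\sup|\langle\psi_+,g'\rangle|\le C\big(\sqrt n+s\log(en/s)\big).$$

The negative part of $\psi$ is treated in the same way, with the order reversed. ∎

### C.1. Proof of Theorem 3.3

Constants now depend on $\ell,\kappa,\delta,B$. Since $1\le\nu\le cn$, taking $c$ small makes $n$ large and $\Delta/n$ small.

*Regular solutions are critical points.* For any solution of (2.2), the optimality conditions give a vector $\hat\psi$ with

$$\hat\psi\in\sqrt n\,\partial\|\cdot\|(y-X\hat\beta-\hat\mu),\qquad\hat\psi\in\partial J_\lambda(\hat\mu),\qquad X^\top\hat\psi\in\sqrt n\,\partial P(\hat\beta). \tag{C.3}$$

Let $\rho=\|\hat\psi\|$. The vector $\hat\psi$ attains $L_{\sqrt n}(y-X\hat\beta)$, and therefore also $L_\rho(y-X\hat\beta)$.

If $\hat\sigma>0$, then $\rho=\sqrt n$. For a regular solution with $\hat\sigma=0$, we have $|\hat\mu|_0\ge\kappa n$, so (A.4) gives $\rho\ge\rho_0\sqrt n$ for a constant $\rho_0\in(0,1]$. In this case $\partial P(\hat\beta)$ is a cone. In both cases $X^\top\hat\psi/\rho\in\partial P(\hat\beta)$. So $\hat\beta$ is critical for the family

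$$\Theta=\big\{(\xi+\mu,U_\rho):\ |\mu|_0\le s,\ \rho_0\sqrt n\le\rho\le\sqrt n\big\},\qquad U_\rho=\{\psi/\rho:\psi\in\mathcal C_\lambda,\ \|\psi\|\le\rho\}.$$

By Lemma C.2 we can take $\Gamma=C(1+\sqrt n\,\epsilon\log(e/\epsilon))$ in Lemma B.3.

*Proof of (a).* For a constant $C_1\ge1$ to be chosen, put

$$r_0=C_1\sigma\Big(\epsilon\log\frac e\epsilon+\sqrt{\frac{\nu+\Delta}n}\Big),\qquad r_1=\tau\vee r_0,\qquad r_2=(1+\delta)r_1.$$

We will take $c$ small enough that $r_0\le B\sigma$. The function $F^\circ(r)=\sqrt n\,a(r)-\omega(r)$ is minimal at $\tau$. It is strongly convex on $[0,2B\sigma]$, because $\omega$ is concave and $a''=\sigma^2/a^3$. Hence, for a constant $c_1>0$,

$$F^\circ(r_2)-F^\circ(r_1)\ge c_1\sqrt n\,r_1^2/\sigma.$$

If $s\le\eta n$, Lemma C.1 divided by $\rho$ gives, for all $\theta\in\Theta$,

$$F_\theta(r_2)-F_\theta(r_1)\ge(c_1-C\eta')\frac{\sqrt n\,r_1^2}\sigma-\frac C{\sqrt\eta}\Big(r_1+\frac{\sigma\Delta}{\sqrt n}\Big).$$

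We apply Lemma B.3 with $\nu+5$ in place of $\nu$. Since $r_1\ge r_0$, both the last term and $5E$ are at most $C\eta^{-1/2}C_1^{-1}\sqrt n\,r_1^2/\sigma$. Choose first $\eta$ so that $C\eta'\le c_1/2$, then $C_1$ large, and finally $c\le\eta$ small. The hypothesis of the lemma then holds, and all regular solutions satisfy $\|\hat\beta\|<r_2\le(1+\delta)\tau+2r_0$.

*Proof of (b).* Let $\Theta$ consist of the single pair formed by $\xi$ and the unit ball. Solutions of (2.3) with a non-zero residual are critical. By the Poincaré inequality, we can take $\Gamma=1$, and $0\le F^\circ(r)-F_\theta(r)\le r$.

The preceding argument with $r_0=C_1\sigma\sqrt{\nu/n}$ gives the upper bound. The lower bound is trivial if $\tau<r_0$. Otherwise we apply Lemma B.3 with $r_1=\tau$ and $r_2=(1-\delta)\tau$, using strong convexity again.

The total probability of failure is at most $72e^{-\nu-5}\le e^{-\nu}$. ∎

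### C.2. Proof of Corollary 3.4

We record two facts, which also serve in the next proof.

(i) *If $\omega(r)\le r\sqrt D$ for all $r$, with $D<n$, then $\tau^2\le\sigma^2D/(n-D)$.* Indeed $\omega$ is concave with $\omega(0)=0$, so its slopes are at most $\sqrt D$. Hence $F^\circ$ increases wherever $\sqrt n\,r/a(r)>\sqrt D$.

(ii) *Almost surely, for every $v\ne0$, the vector $\xi-Xv$ has at most $|v|_0$ zero entries.* Consider sets of rows $I$ and columns $K$ with $|I|>|K|$. If $\xi_I\ne0$, then almost surely $\xi_I$ is not in the range of $X_{I,K}$. If $\xi_I=0$, we use that $X_{I,K}$ is almost surely injective.

For a constraint, $\omega(r)\le r\sqrt p$, so $\tau\le\sigma/\sqrt{2\kappa}$ by (i). By (ii), least squares has a non-zero residual. Also by (ii), any solution with $\hat\beta\ne\beta^\star$ has at least $n-p-s\ge\kappa n$ non-zero residuals when $c\le\kappa$, and is therefore regular. It remains to combine (a) and (b), applied with $\delta/3$. ∎

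### C.3. Proof of Theorem 3.5

We return to the original coordinates.

*Bound on $\tau$.* By convexity of $P$, we have $\omega(r)\le r\sqrt D$ with $D=\mathbb E\operatorname{dist}^2(h,\partial J_{\tilde\lambda}(\beta^\star))$. Let $K$ be a set of size $k$ containing the support of $\beta^\star$. A vector is a subgradient if it equals $\pm\tilde\lambda_1,\dots,\pm\tilde\lambda_k$ on $K$, with the order and signs of $\beta^\star$, and if its $j$-th largest magnitude outside $K$ is at most $\tilde\lambda_{k+j}$. Hence

$$D\le\sum_{j\le k}(\tilde\lambda_j^2+1)+2\sum_{j\le p}\mathbb E(|h|_{(j)}-\tilde\lambda_j)_+^2+2\sum_{j\le p-k}(\tilde\lambda_j-\tilde\lambda_{k+j})^2.$$

The first sum is $(2+o(1))k\log(p/k)$. The second is bounded, because for $z\ge0$,

$$\mathbb P(|h|_{(j)}>\tilde\lambda_j+z)\le(ep/j)^je^{-j(\tilde\lambda_j+z)^2/2}\le e^{-j-z^2/2}.$$

In the third sum, the terms with $j\le p/2$ are at most $C\log^2(1+k/j)$ and the others are at most $4k/p$. So this sum is $O(k)$. By (i), $\tau^2\le(2+o(1))\sigma^2k\log(p/k)/n$.

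*Regularity.* There are at most $(2ep/j)^j$ vectors $\varsigma\in\{0,\pm1\}^p$ with $|\varsigma|_0=j$. By Gaussian concentration and a union bound, with probability at least $1-e^{-n/2}$, for all $j\geq1$ and all such $\varsigma$,

$$\|X\varsigma\|\le2\sqrt{jn}+j\sqrt{2\log(2e^2p/j)}\le2\sqrt{jn}+j\big(\sqrt{2\log(p/j)}+2.33\big).$$

Take $\varsigma=\operatorname{sign}(\hat\beta)$ and $j=|\hat\beta|_0$. If $j\geq 1$, then (C.3) and the identity in (A.4) give $j\tilde\lambda_j\le\langle\hat\psi,X\varsigma\rangle/\sqrt n\le\|X\varsigma\|$. So $3.67j\le2\sqrt{jn}$, and in all cases $|\hat\beta|_0\le0.3n$.

Suppose that $\hat\sigma=0$. For $q\le1/2$, the mean weight $\Lambda(1)$ is at least $1.27$. So (A.4) gives $|y-X\hat\beta|_0=|\hat\mu|_0\le0.63n$. The vector $\xi-X(\hat\beta-\beta^\star)$ then has at least $0.37n-s$ zero entries. This exceeds $0.3n+k$ when $c\le0.05$ and $n$ is large. By (ii), $\hat\beta=\beta^\star$.

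Every solution is thus either regular or exact. We conclude by Theorem 3.3(a), with $\delta/2$ in place of $\delta$ and $\nu=\sqrt{k\log(p/k)}$. ∎

## Appendix D. Proofs of Section 4

In this appendix $a=a(r)=\sqrt{1+r^2}$.

**Lemma D.1.** *Let $N$ have zero premium. For all $W$ independent of $Z$ with $\|W\|_{L^2}=1$, and all $\vartheta\in[0,\pi/2)$,*

$$1-N(\cos\vartheta\,W+\sin\vartheta\,Z)\le\frac{1-N(W)}{\cos\vartheta}. \tag{D.1}$$

*Moreover $Z\in\mathcal D$.*

*Proof.* Giving $W$ a random sign changes neither side, so we may assume that it is centered. For $b\ge0$, let

$$H(Y,b)=\max_{\psi\in\mathcal D}\{\mathbb E\psi Y-b\|\psi\|_{L^2}\}.$$

By conditioning, $\psi$ may be taken to be a function of $Y$, so $H$ depends on $Y$ only through its law. It is 1-Lipschitz in $b$, and in this law for the quadratic Wasserstein distance.

Fix $r>0$ and let $\gamma=r^2/a^2$, so that $r^2=\gamma/(1-\gamma)$. We claim that

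$$F(t)=H(W+tZ,t\sqrt\gamma)$$

is non-decreasing on $[r,\infty)$. Otherwise there are $r<r_1<r_2$ and numbers $m_1,m_2$ with $F(r_2)<m_2<m_1<F(r_1)$.

Take $p/n\to\gamma$ and i.i.d. noise with the law of $W$. The convex functions $F_n(t)=H(\xi+tg,t\|h\|/\sqrt n)$ converge to $F(t)$ in probability for each $t$. So with probability tending to one, $F_n(r_2)<m_2$ and $F_n>m_1$ on $[0,r_1]$.

We apply Lemma B.1 twice, conditionally on $\xi$. The first application gives $N(\xi-Xv)\ge m_1$ for all $\|v\|\le r_1$. In the second we use $X^\top$ and the test point $r_2h/\|h\|$. It gives $\min_{\|v\|\le r_2}\langle\psi,\xi-Xv\rangle\le nm_2$ for all vectors $\psi\in\mathcal D$. By the minimax theorem, $\min_{\|v\|\le r_2}N(\xi-Xv)\le m_2$. So with probability tending to one all minimizers have norm larger than $r_1>r$. This contradicts zero premium and proves the claim.

Let $\Psi(r)=H(W+rZ,r^2/a(r))$. For $r'>r>0$, the claim and the Lipschitz property give

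$$\Psi(r')\ge\Psi(r)-r'\Big(\frac{r'}{a(r')}-\frac r{a(r)}\Big).$$

Summing over finer and finer partitions, and using continuity at zero, we get

$$\Psi(r)\ge N(W)-\int_0^r\frac{t\,dt}{a(t)^3}=N(W)-1+\frac1a .$$

Put $Y=(W+rZ)/a$ and let $\psi$ attain $\Psi(r)$. The last inequality reads

$$a\big(\|\psi\|_{L^2}-\mathbb E\psi Y\big)+\frac1a\big(1-\|\psi\|_{L^2}\big)\le1-N(W).$$

Both brackets are non-negative and $a\ge1$, so $1-\mathbb E\psi Y\le a(1-N(W))$. This proves (D.1), with $\cos\vartheta=1/a$.

Finally, the $L^2$ distance from $\cos\vartheta\,W+\sin\vartheta\,Z$ to $Z$ is $\sqrt{2-2\sin\vartheta}$. Letting first $N(W)\to1$ and then $\vartheta\to\pi/2$ in (D.1) gives $N(Z)=1$, that is, $Z\in\mathcal D$. ∎

### D.1. Proof of Theorem 4.2

Sufficiency follows from Corollary 3.4 with $P=0$, $s=0$ and $\nu=\sqrt n$, applied conditionally on the noise.

For necessity, note that $N_\ell$ is correctly normalized, since $\ell/\|\ell\|_{L^2}\in\mathcal D_\ell$. If $\psi\in\mathcal D_\ell$ has norm one, then $N_\ell(\psi)=1$. By (D.1), $N_\ell(\cos\vartheta\,\psi+\sin\vartheta\,Z)=1$, so this variable belongs to $\mathcal D_\ell$. Lemma A.1 gives Condition 3.2.

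Suppose now that $-\Lambda\Lambda''\equiv1$. Then $\ell^2/2+\log\Lambda$ has zero derivative, so $\Lambda=2\varphi(\ell)/q$ for some $q>0$. It follows that $2(1-\Phi(\ell))$ has derivative $q$. Since $\Lambda(0)=0$, we have $\ell(0^+)=\infty$, and so $2(1-\Phi(\ell(u)))=qu$. The requirements $\ell\ge0$ and $\int\ell^2>1$ force $q<1$. The converse was checked in Section 3. ∎

### D.2. Proof of Theorem 4.3

Write $L=\log(1/\epsilon)$. For $r>0$, the variables

$$Y=(W+rZ)/a,\qquad V=(Z-rW)/a$$

are independent and standard normal, and $aZ=rY+V$. If $\psi\in\mathcal D$ attains $N(aY+\mu)$, then $\mathbb E\psi Z$ is a subgradient of $t\mapsto N(W+\mu+tZ)$ at $r$, and

$$a\,\mathbb E\psi Z=r\,\mathbb E\psi Y+\mathbb E\psi V. \tag{D.2}$$

*Lower bound.* Let $r=c_0\epsilon L$ with $0<c_0<3\sqrt3/2$. Define $y_0$, $v_0$ and $z$ by

$$\mathbb P(Y>y_0)=\epsilon^{1/4},\qquad\mathbb P(V>v_0)=\epsilon^{3/4},\qquad\mathbb P(Y<-z)=\epsilon.$$

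Then $y_0\sim\sqrt{L/2}$, $v_0\sim\sqrt{3L/2}$ and $z\sim\sqrt{2L}$. Take

$$S=\{Y>y_0,\ V>v_0\},\qquad\mu=-L\,\mathbf 1_S .$$

By conditioning, we can choose a maximizer $\psi$ that is a function of $(Y,\mathbf 1_S)$. Write $\psi=f(Y)$ on the complement of $S$.

By Lemma D.1, $Y\in\mathcal D$. Comparing $\psi$ with $Y$ gives

$$\tfrac12\|\psi-Y\|_{L^2}^2\le a(1-\mathbb E\psi Y)\le\mathbb E(\psi-Y)\mu\le L\sqrt\epsilon\,\|\psi-Y\|_{L^2}.$$

Since $\mathbb P(S\mid Y)\le1/2$ for small $\epsilon$, we get $\|f(Y)-Y\|_{L^2}\le3L\sqrt\epsilon$. Therefore

$$\mathbb E[f(Y);S]=\epsilon^{3/4}\,\mathbb E[f(Y);Y>y_0]\ge\epsilon\big(y_0-3L\epsilon^{3/8}\big). \tag{D.3}$$

Next let $\psi'$ equal $-z$ on $S$, zero on $\{Y<-z\}$, and $Y$ elsewhere. Its decreasing rearrangement is at most $Y^*$, so $\psi'\in\mathcal D$. Also $\mathbb E\psi'Y\ge1-C\epsilon L$. Comparing $\psi$ with $\psi'$ gives $\mathbb E\psi\mu\ge Lz\epsilon-C\epsilon L$, that is,

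$$\mathbb E[\psi;S]\le-\epsilon(z-C). \tag{D.4}$$

Since $Y$ and $V$ are independent, (D.3) and (D.4) yield

$$\mathbb E\psi V=\mathbb E[V\mid V>v_0]\ \mathbb E[\psi-f(Y);S]\le-(1-o(1))\,\epsilon\,v_0(z+y_0)=-\Big(\frac{3\sqrt3}2-o(1)\Big)\epsilon L.$$

The $o(1)$ terms do not depend on $N$. By (D.2) and $\mathbb E\psi Y\le1$, the subgradient at $r$ is negative for small $\epsilon$. Minimizers exist by coercivity, and all of them are at least $r$.

*Upper bound.* Let $N=N_{\ell_q}$, let $\mu$ be any admissible corruption, and let $S=\{\mu\ne0\}$. Let $t\neq0$ be a minimizer. Replacing $Z$ by $-Z$ if needed, assume $t>0$, and take any $r\in(0,t)$. By conditioning, choose a maximizer of the form $\psi=f(aY+\mu)$. Subgradients at $r$ are non-positive, so (D.2) gives

$$r\,\mathbb E\psi Y\le-\mathbb E\psi V. \tag{D.5}$$

All the estimates below are uniform in $\mu$ and $r$.

We have $\psi^*(u)\le\Lambda(u)/u$, and $\Lambda(u)/u\sim\sqrt{2\log(1/u)}$ as $u\to0$. Let $m$ be the value of $\Lambda(u)/u$ at $u=\epsilon/L$, and let $\chi$ be $f(aY)$ clipped to $[-m,m]$. Then $\chi$ is independent of $V$. It equals $\psi$ outside $A=S\cup\{|\psi|>m\}$, and $\mathbb P(A)\le\epsilon(1+1/L)$.

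For fixed $\alpha\in(0,1/2)$, we have $\mathbb Ee^{\alpha\psi^2}=O(1)$ and $\mathbb Ee^{\alpha\chi^2}\le\mathbb Ee^{\alpha\psi^2}+\epsilon e^{\alpha m^2}=O(1)$. By independence, $\mathbb Ee^{\alpha(\chi^2+V^2)}=O(1)$. For any variable $Q\ge0$, Jensen's inequality gives

$$\mathbb E[Q;A]\le\frac{\mathbb P(A)}\alpha\log\frac{\mathbb Ee^{\alpha Q}}{\mathbb P(A)}.$$

Since $\alpha<1/2$ is arbitrary,

$$\mathbb E[\psi^2;A]\le(2+o(1))\epsilon L,\qquad\mathbb E[\chi^2;A]+\mathbb E[V^2;A]\le(2+o(1))\epsilon L.$$

As $\mathbb E\chi V=0$, the Cauchy–Schwarz inequality gives

$$|\mathbb E\psi V|=\big|\mathbb E[(\psi-\chi)V;A]\big|\le(2+o(1))\,\epsilon L\max_{0\le b\le1}(1+b)\sqrt{1-b^2}=\Big(\frac{3\sqrt3}2+o(1)\Big)\epsilon L.$$

In view of (D.5), it remains to show that $\mathbb E\psi Y\to1$. Define $z'$ by $\mathbb P(|Y|>z')=\epsilon$, let $G=\{|Y|\le z'\}\setminus S$, and put

$$\psi'=\psi\,\mathbf 1_S+\sqrt{1-\mathbb E[\psi^2;S]}\ Y\,\mathbf 1_G .$$

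Then $\|\psi'\|_{L^2}\le1$. Extending $\ell_q$ by zero beyond $1$, we have $(Y\mathbf 1_G)^*(u)\le\ell_q(\epsilon+u)$. Consider an event of probability $u$ that meets $S$ in probability $u_1\le\epsilon$. The integral of $|\psi'|$ over it is at most

$$\Lambda(u_1)+\int_\epsilon^{\epsilon+u-u_1}\ell_q\le\Lambda(u).$$

So $\psi'\in\mathcal D_{\ell_q}$. Since $\psi'$ and $\psi$ agree on $S$, the optimality of $\psi$ gives $\mathbb E\psi Y\ge\mathbb E\psi'Y=1-o(1)$. Letting $r\uparrow t$ in (D.5) completes the upper bound. The matching lower bound applies to $N_{\ell_q}$ by Theorem 4.2. ∎
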